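# Image restoration with the chiral Potts spin-glass at finite interaction radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely image restoration with the chiral $q$-state Potts spin-glass can approach the Shannon limit when only pixels within distance $R$ are coupled. The picture is drawn from a ferromagnetic Potts model at a fixed temperature on a large two-dimensional lattice. The channel is Gaussian, with limited energy and unlimited bandwidth. We call the larger of the relative excess energy and the fraction of wrong pixels the *gap*. For large $q$, the smallest gap is $\exp[-\Theta(\min\{(R^2\log q)^{2/3},\log q\})]$. At the Shannon energy and as $q\to\infty$, the smallest error over all couplings, infinite range included, is $q^{-(3-2\sqrt2)+o(1)}$. A radius of order $(\log q)^{1/4}$ attains this error, while any radius of smaller order gives exponent zero. The lower bound $\exp[-O((R^2\log q)^{2/3})]$ on the gap holds for every $q\ge2$ and every encoder of radius $R$. For uniformly random pictures and large $R^2\log q$, a chiral Potts code on blocks of pixels attains it, up to the constant in the exponent.

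## Introduction

The Bayesian restoration of a picture is a problem about a spin system in a random field [1], and the decoding of parity checks is a problem about a spin-glass [2]. Nishimori and Wong [3] combined the two for black and white pictures by transmitting products of pairs of pixels along with the pixels. Carlucci and Inoue [4] extended this scheme to $q$ gray levels, using the chiral Potts model of Nishimori and Stephen [5]. They treated the infinite range model at $q=3$ by the replica method and simulated the nearest-neighbor model. In both cases the glassy term improved the overlap considerably. They left open how the quality of restoration depends on the interaction radius.

The same measurements have since been studied under the name of group synchronization. On the complete graph, Perry *et al.* [6] located the detection threshold up to a constant factor for large $q$, and Yang, Wee and Fan [7] proved a replica formula. On lattices, Abbe *et al.* [8] proved recovery at low noise for the two-element group in two dimensions, and for compact groups in higher dimensions. El Alaoui [9] studied two states with side information of large finite range. Estimates of two-dimensional $\mathbb Z_q$ thresholds are compared with the hashing bound in Ref. [10]. To our knowledge, none of this work determines what a finite radius costs relative to the Shannon limit.

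Here we determine this cost for large $q$, as a function of the radius of the glassy term. Since the products consume energy, we compare schemes at equal total energy. The relevant parameter is $K=R^2\log q$, roughly the information visible to one transmitter. A block code for $K$ nats needs a relative excess energy of order $K^{-1/2}$ to reach a small fixed block error probability [11]. Overlapping windows in the plane do much better, with a gap $\exp[-\Theta(K^{2/3})]$ for uniformly random pictures and general encoders.

The obstruction is an Imry–Ma effect [12,13]. A region cannot be restored if the channel happens to deliver less information than the region contains, and in two dimensions this fluctuation competes with the help received across the boundary. The relation between large-$q$ Potts models with random bonds and the random field Ising model goes back to Cardy and Jacobsen [14]. Our main outside input is the lattice animal estimate of Ding and Wirth [15], which originates in the matching theory of Leighton and Shor [16] and Talagrand [17].

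In Sec. I we define the model and state the results. In Sec. II we prove the lower bound for arbitrary local encoders. In Sec. III we show that the chiral Potts code restores a large box at exactly the energy $\log q$ per pixel, if the surrounding pixels are known. In Sec. IV we deduce the dependence on the radius.

## I. The model and the restoration problem

Let $V=(\mathbb Z/n\mathbb Z)^2$ and $N=n^2$. Lattice distances are measured in the $\ell^1$ norm. The picture $\xi\in\mathbb Z_q^V$ has the law

$$P(\xi)\propto\exp\Big(\beta_s\sum_{\langle xy\rangle}\delta_{\xi_x\xi_y}\Big),$$

where the sum is over nearest neighbors and $\beta_s\ge0$ is fixed. Logarithms are natural. We write

$$L=\log q,\qquad K=R^2L,\qquad h=H(\xi)/N .$$

The positive constants $c,C,q_0$ depend at most on $\beta_s$, and $c,C$ may change from line to line.

Given the other pixels, each value of $\xi_x$ has probability at least $\theta_q/q$, where $\theta_q=(1+4e^{4\beta_s}/q)^{-1}$. Concavity of the entropy therefore gives

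$$\theta_qL\le h\le L. \tag{1}$$

In a **code of radius $R$**, where $R\geq1$ is an integer, each site $x$ transmits a real vector $f_x(\xi)$ of any finite dimension. This vector depends only on the pixels within distance $R$ of $x$. The receiver sees $Y_x=f_x(\xi)+Z_x$, with independent standard Gaussian noise. The energy per pixel is

$$\mathcal E=\frac1{2N}\sum_x\mathbb E\|f_x(\xi)\|^2 .$$

To describe the scheme of Ref. [4], put $u(k)=q^{-1/2}(e^{2\pi i rk/q})_{r=0}^{q-1}$. These $q$ vectors form an orthonormal basis of the real space of vectors satisfying $v_{-r}=v_r^*$. A **chiral Potts code of radius $R$** transmits

$$\sqrt{2s_x}\,u(\xi_x)\quad\text{and}\quad\sqrt{2s_{xy}}\,u(\xi_x-\xi_y)$$

for each pixel and for each pair within distance $R$. The energies $s_x,s_{xy}\ge0$ are arbitrary, and their sum is $N\mathcal E$. The posterior is then the Gibbs measure of Ref. [4] with matched hyper-parameters, with field and glassy couplings that may vary in space.

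Let $\varepsilon$ be the expected fraction of wrong pixels under the best decoder, so that the overlap is $M=1-\varepsilon$. This decoder maximizes each posterior marginal. For $q\le3$ it coincides with the rounding rule of Ref. [4].

Write $\mathcal H=H(\xi|Y)/N$. Shannon's bound and Fano's inequality give

$$h-\mathcal E\le\mathcal H\le \varepsilon L+2\sqrt\varepsilon\le4L\sqrt\varepsilon. \tag{2}$$

Thus $h$ is the Shannon energy, and we define the **gap** of a code by

$$\Delta=\max\{\mathcal E/h-1,\ \varepsilon\}.$$

We also need the error probability of $q$ equally likely orthogonal signals of energy $s$,

$$p(s)=\mathbb P\Big(\max_{1\le k<q}Z_k\ge Z_0+\sqrt{2s}\Big),$$

where the $Z_k$ are independent standard Gaussians. As $q\to\infty$ we have $p(L)\to1/2$ and, by the classical exponent for orthogonal signals [18],

$$p(\kappa L)=q^{-(\sqrt\kappa-1)^2+o(1)}\qquad(1<\kappa\le4\ \text{fixed}). \tag{3}$$

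**Theorem 1 (arbitrary local codes).** *Let $q\ge2$ and $R\ge1$.*

*(a) If $n\ge\exp(CK^{2/3})$, every code of radius $R$ has $\Delta\ge\exp(-CK^{2/3})$.*

*(b) If $\beta_s=0$, $K\ge C$ and $n$ is sufficiently large, some code of radius $R$ has $\Delta\le\exp(-cK^{2/3})$.*

**Theorem 2 (dependence on the radius).** *Let $q\ge q_0$, $R\ge1$, $\Psi=\min\{K^{2/3},L\}$ and $n\ge e^{C\Psi}$. Every chiral Potts code of radius $R$ has $\Delta\ge e^{-C\Psi}$. Some translation invariant chiral Potts code of radius $R$ has $\Delta\le e^{-c\Psi}$.*

**Theorem 3 (restoration at the Shannon energy).** *Let $q\to\infty$ with $n\ge q$, and consider codes with $\mathcal E\le h$.*

*(a) Every chiral Potts code, of any radius, has*

$$\varepsilon\ge(1-o(1))\,p(2L)=q^{-(3-2\sqrt2)+o(1)}.$$

*(b) Some chiral Potts code of radius at most $CL^{1/4}$ has $\varepsilon\le(1+o(1))\,p(2L)$.*

*(c) Every code of radius $o(L^{1/4})$, chiral Potts or not, has $\varepsilon\ge q^{-o(1)}$.*

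We shall use the following result of Ding and Wirth (Ref. [15], Theorem 1.6, Proposition 2.2 and Eq. (11), in the arXiv numbering). Let $g_w$ be independent standard Gaussians on $[-\ell,\ell]^2\cap\mathbb Z^2$, with $\ell\ge3$. For a subset $A$, let $g(A)=\sum_{w\in A}g_w$, and let $\operatorname{per}A$ be the number of nearest-neighbor edges of $\mathbb Z^2$ leaving $A$. Then

$$\mathbb E\,\mathfrak S\ge c(\log\ell)^{3/4},\qquad \mathfrak S=\max_{A\ni0\ \text{simply connected}}\frac{g(A)}{\operatorname{per}A}, \tag{4}$$

$$\mathbb P\Big(\max_{A\neq\emptyset}\frac{|g(A)|}{\operatorname{per}A}>C(\log\ell)^{3/4}+t\Big)\le2e^{-t^2/2}\qquad(t>0). \tag{5}$$

The bound (5) is given there for connected sets. It extends to all sets because $g(A)$ and $\operatorname{per}A$ are additive over components.

## II. Lower bound for local codes

This section proves Theorem 1(a). We use only that the source is a translation invariant nearest-neighbor Markov field with $h\ge\theta L$ for some fixed $\theta>0$. By (1) we may take $\theta=\theta_2$.

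For $S\subset V$, define

$$I_S=-\log P(\xi_S|\xi_{V\setminus S},Y),\qquad j_S=-\log P(\xi_S|\xi_{V\setminus S}).$$

By the product rule, $I_S$ increases with $S$ for every outcome. For $U\subset V$, let $U^-$ be the set of pixels whose ball of radius $R$ lies in $U$, and let

$$i(U)=\sum_{x\in U}\Big(\tfrac12\|f_x(\xi)\|^2+\langle f_x(\xi),Z_x\rangle\Big).$$

The first step is a variant of the converse of Verdú and Han [19] in which the region may be chosen after seeing the noise.

**Lemma 1.** *Let $U$ be any random subset of a fixed set $T$. Let $\pi$ be positive weights on the possible values of $U$, with sum at most one. Then*

$$\mathbb E I_T\ge\mathbb E\big[j_{U^-}-i(U)+\log\pi(U)\big].$$

*Proof.* For a fixed set $U$, the signals sent from outside $U$ do not depend on $\xi_{U^-}$. Bayes' formula gives

$$I_{U^-}=j_{U^-}-i(U)+\log\Lambda_U,$$

where $\Lambda_U$ is the density of $(Y_x)_{x\in U}$ given $\xi_{V\setminus U^-}$, relative to pure noise. In particular $\mathbb E\Lambda_U^{-1}=1$. For random $U$, Jensen's inequality gives

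$$\mathbb E\log\frac{\pi(U)}{\Lambda_U}\le\log\sum_{U'}\pi(U')\,\mathbb E\Lambda_{U'}^{-1}\le0 .$$

The lemma follows because $I_T\ge I_{U^-}$. ∎

We need two entropy estimates. For any ordering of the pixels, $\mathbb EI_T\le\sum_{x\in T}H(\xi_x|\xi_{<x},Y)$. Averaging over a uniform translation $v\in V$ gives

$$\mathbb EI_{T+v}\le|T|\,\mathcal H. \tag{6}$$

Next, Shearer's inequality applied to the translates of a fixed set $U$ gives $H(\xi_U)\ge h|U|$. By the Markov property,

$$\mathbb Ej_{U^-}=H(\xi_{U^-}|\xi_{U\setminus U^-})\ge h|U|-L\,|U\setminus U^-|. \tag{7}$$

Put $m=\lceil192/\theta\rceil$ and $r=mR$. Consider the cells $Q_w=v+rw+[0,r)^2$ for $w\in[-\ell,\ell]^2$. Here $v$ is uniform and independent of everything else, and $\ell$ is chosen below, with $(2\ell+1)r\le n$. We always apply Lemma 1 for fixed $v$ and then average. If $U$ is the union of the cells indexed by $A$, then

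$$|U\setminus U^-|\le6rR\operatorname{per}A. \tag{8}$$

The cell energies $W_w=\frac12\sum_{x\in Q_w}\|f_x(\xi)\|^2$ all have the same law, with mean $r^2\mathcal E$. Let $\mu=\mathbb E\sqrt{2W_0}$.

**The energy cannot be concentrated in rare cells.** Let $G$ be the event $W_0\le r^2h/4$, and suppose that $\mathbb P(G^c)\le\theta/8$. Write $j=j_{Q_0^-}$. By (7) and (8), $\mathbb Ej\ge\frac78r^2h$. Since $\mathbb Ee^{j}\le q^{r^2}$, we also have

$$\mathbb E[j\,1_{G^c}]\le r^2L\,\mathbb P(G^c)+1\le\tfrac18r^2h+1 .$$

Apply Lemma 1 with $T=Q_0$ and $\pi=1/2$, taking $U=Q_0$ on $G$ and $U=\emptyset$ otherwise. The noise term in $i(U)$ has mean zero, because $G$ is independent of $Z$. With (6) we obtain

$$r^2\mathcal H\ge\big(\tfrac78-\tfrac18-\tfrac14\big)r^2h-2\ge\tfrac14r^2h .$$

Then $\varepsilon\ge c$ by (2), and there is nothing more to prove. We may therefore assume that $\mathbb P(G^c)>\theta/8$, which implies

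$$\mu\ge c\sqrt K. \tag{9}$$

**Choice of a region.** Define $g_w$ by

$$\sum_{x\in Q_w}\langle f_x(\xi),Z_x\rangle=-\sqrt{2W_w}\,g_w,$$

using an auxiliary Gaussian if $W_w=0$. Given $(\xi,v)$, the $g_w$ are independent standard Gaussians. Hence they are independent of $(\xi,v)$.

Let $A$ be a function of $g$ alone which is either empty or a simply connected set containing $0$. Let $U$ be the corresponding union of cells. By independence, (7) and (8),

$$\mathbb E\big[j_{U^-}-i(U)\,\big|\,g\big]\ge(h-\mathcal E)r^2|A|+\mu\,g(A)-6rRL\operatorname{per}A .$$

There are at most $C^k$ such sets of perimeter $k$. We can thus use $\pi=\frac12C^{-\operatorname{per}A}$ in Lemma 1, with a larger $C$. Take $T$ to be the union of all the cells. For some $D$ with $1\le D\le CK$, Lemma 1 and (6) give

$$(2\ell+1)^2r^2\big[\mathcal H+(\mathcal E-h)_+\big]\ge\mathbb E\big[\mu\,g(A)-D\operatorname{per}A\big]-\log2. \tag{10}$$

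Choose $A$ to be the maximizer in (4) if $\mu\mathfrak S>D$, and empty otherwise. Nonempty sets have perimeter at least $4$, so the expectation in (10) is at least $4(\mu\,\mathbb E\mathfrak S-D)$. By (4) and (9), we have $\mu\,\mathbb E\mathfrak S\ge2D$ for $\ell=\lceil\exp(CK^{2/3})\rceil$ with $C$ large. The right side of (10) is then at least $1$.

If $\Delta\le1$, Eq. (2) now yields

$$5L\sqrt\Delta\ge\mathcal H+(\mathcal E-h)_+\ge[(2\ell+1)r]^{-2}.$$

Each of $L$, $r$ and $\ell$ is at most $\exp(CK^{2/3})$. This proves Theorem 1(a). ∎

## III. Restoration inside a box

Join two points of $\mathbb Z^2$ if their distance is at most $R$. This graph has degree $z=2R(R+1)$. Give each edge the energy $s=2L/z$, which amounts to exactly $L$ per pixel.

**Proposition.** *There are absolute constants $a,c_1>0$ such that the following holds for all large $q$. Let $R\le L^{1/3}$, and let $B$ be a box of side $\ell\ge3$ with*

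$$\log\ell\le\min\{aK^{2/3},L/5\}.$$

*Suppose the receiver knows the pixels outside $B$ and observes the edges touching $B$. Then, for every picture and every $x\in B$, the maximum likelihood estimate is wrong at $x$ with probability at most*

$$p(2L)+q^{-0.22(1-1/z)}+q^{-c_1z}. \tag{11}$$

All constants in this section are absolute.

### A. Geometry

For a finite set $A$, let $\partial A$ be the set of edges leaving $A$, and let $\operatorname{in}A$ be the set of edges inside $A$. Put $b(A)=|\partial A|/z$. Call $A$ *simple* if both $A$ and its complement are connected in the graph.

Tile the plane with $R\times R$ cells. Let $\bar A$ be the union of the cells that are more than half filled by $A$, and let $\operatorname{per}\bar A$ be its perimeter in the lattice of cells.

**Lemma 2.** *For a nonempty finite set $A$ with $b=b(A)$:*

1. *If $|A|\ge2$, then $b\ge2-2/z\ge3/2$.*
2. *$|\operatorname{in}A|\le Cb^2$. If $A\subset B$, then $|A|\le C\ell b$.*
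3. *$|A\triangle\bar A|\le Cb$ and $\operatorname{per}\bar A\le Cb/R^2$.*
4. *At most $(Cz)^k$ simple sets contain a given point and have $k$ boundary edges.*

*Proof.* Let $n_w=|\{y\in A:y+w\notin A\}|$. This is subadditive in $w$, and $zb=\sum_{0<|w|\le R}n_w$.

For $w\ne0$ we have $n_w\ge1$, with equality only if $A$ is a progression of step $w$. When $|A|\ge2$, this can happen for at most one pair $\pm w$. This proves 1.

If $|w|\le R$, at least $cz$ vectors $w'$ satisfy both $|w'|\le R$ and $|w-w'|\le R$. Summing $n_w\le n_{w'}+n_{w-w'}$ over them gives $n_w\le Cb$. Hence, for all $w$,

$$n_w\le Cb\,(1+|w|/R). \tag{12}$$

Since $\sum_w(|A|-n_w)=|A|^2$, some $w$ with $|w|\le\lceil\sqrt{|A|}\rceil$ has $n_w\ge|A|/2$. By (12), $|A|\le Cb$ when $|A|\le R^2$, and $R\sqrt{|A|}\le Cb$ otherwise. In both cases $|\operatorname{in}A|\le\min\{|A|^2,z|A|\}\le Cb^2$. For $A\subset B$ we also have $|A|\le\ell\,n_{(1,0)}\le C\ell b$. This proves 2.

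By (12), at most $CR^2b$ pairs $(y,y')\in A\times A^c$ have $|y-y'|\le3R$. A cell containing $k$ points of $A$ supplies at least $\frac12R^2\min\{k,R^2-k\}$ such pairs. Two adjacent cells, exactly one of which lies in $\bar A$, supply at least $R^4/4$ pairs between them. This proves 3.

For 4 we use the cycle argument of Timár [20]. Call two edges *close* if they share an endpoint or are opposite sides of a unit square. Each edge is close to at most $2z$ others. Triangles and unit squares generate the cycle space, since every edge longer than one forms a triangle with two shorter edges.

Suppose $A$ is simple and $\partial A$ splits into nonempty parts $F,F'$, with no edge of $F$ close to an edge of $F'$. Each generating cycle meets $\partial A$ in an even number of mutually close edges, so it meets $F$ evenly. Therefore every cycle meets $F$ evenly. But $A$ and $A^c$ are connected, so some cycle meets $\partial A$ in exactly one edge of $F$ and one of $F'$. This contradiction shows that $\partial A$ is connected under closeness.

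Finally, $\partial A$ contains one of the first $|A|$ unit edges to the right of the given point, and $|A|\le|\operatorname{in}A|+1\le Ck^2$. The usual count of connected sets gives at most $Ck^2(2ez)^k$ choices. ∎

Since $z\le4L^{2/3}$, part 4 implies that for every fixed $\kappa>0$ and all large $q$,

$$\sum_{A\ni y\ \text{simple}}q^{-\kappa b(A)}\le\sum_{k\ge1}\big(Cz\,e^{-\kappa L/z}\big)^k\le1. \tag{13}$$

### B. The noise along the true picture

For an oriented edge $e=(x,y)$, let $Z_e(k)$ be the component of its noise along $u(\xi_x-\xi_y+k)$. These are independent standard Gaussians, whatever the picture. Put $g_e=Z_e(0)$, adding auxiliary Gaussians on unobserved edges, and define

$$X(A)=\sqrt{2s}\sum_{e\in\operatorname{in}A}g_e,\qquad\eta=\tfrac1{100}.$$

**Lemma 3.** *Let $\mathcal G$ be the event that $|X(A)|\le\eta Lb(A)$ for all simple $A\subset B$. If $a$ is small enough and $q$ is large, then $\mathbb P(\mathcal G^c)\le q^{-c_1z}$.*

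*Proof.* Assign each edge to its lexicographically smaller endpoint, so that each point owns $z/2$ edges. Let $\bar X(A)$ be the sum of $\sqrt{2s}\,g_e$ over the edges owned by $\bar A$. The cells contribute independent Gaussians of variance $2K$.

Apply (5) with $t=c_2\sqrt K$. For $a$ small in terms of $c_2$, we have $C(\log\ell)^{3/4}\le t$. Outside an event of probability $2e^{-c_2^2K/2}$, Lemma 2 gives, for all $A\subset B$,

$$|\bar X(A)|\le\sqrt{2K}\cdot2t\cdot Cb(A)/R^2\le\tfrac12\eta Lb(A),$$

provided $c_2$ is small enough.

Now fix $A$ and write $b=b(A)$. The number of edges occurring in exactly one of $X(A)$ and $\bar X(A)$ is at most

$$|\partial A|+\tfrac z2|A\triangle\bar A|\le Czb .$$

It is also at most

$$|\operatorname{in}A|+\tfrac z2R^2(\operatorname{per}\bar A)^2\le Cb^2 .$$

Thus $X(A)-\bar X(A)$ has variance at most $CL\min\{b,b^2/z\}$, and

$$\mathbb P\big(|X(A)-\bar X(A)|>\tfrac12\eta Lb\big)\le2q^{-c(b+z)} .$$

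By (13), the sum of these probabilities over simple $A\subset B$ is at most $2\ell^2q^{-cz}$. The lemma follows because $K\ge zL/4$ and $\log\ell\le aK^{2/3}=o(zL)$. ∎

### C. Proof of the Proposition

Write a candidate picture as $\xi+\varphi$, with $\varphi$ supported in $B$. Call an edge $e=(x,y)$ *broken* if $\varphi_x\ne\varphi_y$. The likelihood of the candidate, relative to the truth, is

$$\mathcal L(\varphi)=\prod_{e\ \text{broken}}\exp\Big[\sqrt{2s}\,\big(Z_e(\varphi_x-\varphi_y)-g_e\big)-2s\Big].$$

Let $J(F)=\sum_{e\in F}(s+\sqrt{2s}\,g_e)$ for a set of edges $F$. Averaging over the other noise components gives

$$\mathbb E[\mathcal L(\varphi)\,|\,g]=e^{-J(\text{broken edges})}. \tag{14}$$

This is the Boltzmann weight of a Potts model with random bonds.

**Reduction to a single contour.** Call $\varphi\ne0$ *indecomposable* if it is not a sum of two nonzero functions, supported in $B$, with disjoint sets of broken edges. The ratio $\mathcal L$ is multiplicative over such sums. The maximizer of $\mathcal L$ splits into indecomposable summands. Each summand has $\mathcal L\ge1$, since otherwise removing it would increase the likelihood. An error at $x$ therefore requires an indecomposable $\varphi$ with $\varphi_x\ne0$ and $\mathcal L(\varphi)\ge1$.

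Call the connected components of the unbroken edges *blocks*. Every block $A$ of an indecomposable $\varphi$ has connected complement. Indeed, suppose $A^c$ has several components. One of them, say $U$, is finite and lies in $B$. If $\varphi=k$ on $A$, the function $(\varphi-k)1_U$ has the same differences as $\varphi$ on edges touching $U$, and zero differences elsewhere. The other components of $A^c$ also have broken boundary edges, so $\varphi$ would be decomposable.

Exactly one block is infinite, and $\varphi=0$ on it. Its complement $S$, which we call the *hull*, is thus a simple subset of $B$ containing $x$. The finite blocks partition $S$ into simple sets.

**Hull $S=\{x\}$.** Here $\varphi$ changes only the pixel $x$. The $z$ incident edges form $q$ orthogonal signals of energy $zs=2L$. This case therefore has probability $p(2L)$.

**Hull with $|S|\ge2$.** Write $b=b(S)$. For every finite $A$ we have

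$$J(\operatorname{in}A)=L\,(|A|-b(A))+X(A).$$

A partition $\mathcal P$ of $S$ into blocks arises from at most $q^{|\mathcal P|}$ functions $\varphi$. Its broken edges are $\partial S$ together with the edges of $\operatorname{in}S$ that lie inside no block. Summing (14) over indecomposable $\varphi$ with hull $S$ gives

$$\sum_\varphi\mathbb E[\mathcal L(\varphi)|g]\le e^{-J(\partial S)}\,q^{b}e^{-X(S)}\sum_{\mathcal P}\prod_{A\in\mathcal P}q^{1-b(A)}e^{X(A)}. \tag{15}$$

A block of one point contributes the factor $1$. On $\mathcal G$, a larger block contributes at most

$$q^{1-(1-\eta)b(A)}\le q^{-1/4}q^{-\eta b(A)},$$

since $b(A)\ge3/2$. By (13), Lemma 2 and $\ell\le q^{1/5}$, the sum over $\mathcal P$ is at most

$$\exp(q^{-1/4}|S|)\le\exp(Cq^{-1/4}\ell b)\le q^{\eta b}.$$

On $\mathcal G$, the right side of (15) is thus at most $q^{1.02b}e^{-J(\partial S)}$.

The variable $J(\partial S)$ is Gaussian with mean $2Lb$ and variance $4Lb$. Use Markov's inequality given $g$, followed by Gallager's bound $\min\{1,t\}\le t^{1/4}$ [18]. The probability that $\mathcal G$ holds and one of these $\varphi$ has $\mathcal L(\varphi)\ge1$ is at most

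$$q^{0.255b}\,\mathbb Ee^{-J(\partial S)/4}=q^{0.255b-0.375b}=q^{-0.12b}.$$

By (13) and Lemma 2, the sum over simple $S\ni x$ with $|S|\ge2$ is at most $q^{-0.11(2-2/z)}$. Adding $p(2L)$ and $\mathbb P(\mathcal G^c)$ gives (11). ∎

## IV. The overlap as a function of the interaction radius

### A. The single pixel bound

Consider any chiral Potts code, and put $S_x=s_x+\sum_ys_{xy}$. The average of $S_x$ is at most $2\mathcal E$. If all other pixels are revealed, $\xi_x$ is observed through $q$ orthogonal signals of energy $S_x$. Its conditional law is at least $\theta_q$ times the uniform law. Hence

$$\varepsilon\ge\frac{\theta_q}N\sum_xp(S_x). \tag{16}$$

*Proof of Theorem 3(a).* The variable $\max_{k\ge1}Z_k-Z_0$ is a sum of two independent variables with log-concave densities, so its density is log-concave and unimodal. It equals $(1+o(1))\sqrt{2L}$ in probability. For large $q$ its density therefore decreases on $[\sqrt{3L},\infty)$. As $\sqrt{2s}$ is concave, $p$ is convex on $[1.5L,\infty)$.

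Let $\tau$ be the tangent line of $p$ at $2L$. Then $\tau\le p$ on $[1.5L,\infty)$. For $0\le s\le1.5L$, Eq. (3) gives

$$\tau(s)\le\tau(0)\le8\tau(1.75L)\le8p(1.75L)\le p(1.5L)\le p(s).$$

So $\tau\le p$ everywhere. Since $\tau$ is decreasing and $\mathcal E\le L$, Eq. (16) yields $\varepsilon\ge\theta_q\tau(2L)=\theta_q\,p(2L)$. ∎

*Proof of the lower bound in Theorem 2.* If $K^{2/3}\le L$, use Theorem 1(a). Otherwise $\Psi=L$, and we may assume $\mathcal E\le3L/2$. At least a quarter of the pixels then have $S_x\le4L$. By (16) and (3), $\varepsilon\ge\theta_q\,p(4L)/4\ge q^{-2}$. ∎

Theorem 3(c) follows at once from Theorem 1(a), because $R=o(L^{1/4})$ means $K^{2/3}=o(L)$.

### B. Translation invariant codes

In this subsection and the next, we pack the torus with *tiles* of side $\ell+2R$. Each tile consists of a central box of side $\ell$ and a frame of width $R$. A fraction $O(\ell/n)$ of the pixels is left over.

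*Proof of the upper bound in Theorem 2.* We may reduce $R$ to at most $L^{1/3}$ without changing $\Psi$. Give every pair within distance $R$ the energy $2L/z$, and every pixel the energy $t$. Write $\mathcal H(t)$ and $\varepsilon(t)$ for the resulting conditional entropy and error.

First let $t=0$. Take $\ell=\lfloor e^{c\Psi}\rfloor$, with $c$ small enough for the Proposition to apply, and assume $n\ge\ell^2$. Revealing all pixels outside the boxes lowers the conditional entropy by at most $CLR/\ell$ per pixel. By (11), each remaining pixel can then be restored with error at most $q^{-c}$. Fano's inequality and $\Psi\ge L^{2/3}$ give

$$\mathcal H(0)\le CLR/\ell+4Lq^{-c/2}\le e^{-2c_3\Psi}$$

for some $c_3>0$.

The identity of Guo, Shamai and Verdú [21] between information and mean square error reads

$$-\mathcal H'(t)=\frac1N\sum_x\mathbb E\Big[1-\sum_kP(\xi_x=k|Y)^2\Big]\ge\varepsilon(t).$$

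Since $\varepsilon(t)$ is nonincreasing, $t\,\varepsilon(t)\le\mathcal H(0)$. Choosing $t=e^{-c_3\Psi}$, we obtain

$$\mathcal E=L+e^{-c_3\Psi},\qquad\varepsilon\le e^{-c_3\Psi}. \tag{17}$$

The Proposition holds for every picture, so (17) is valid for an arbitrary source. For the Potts source, $h\ge L(1-C/q)$ by (1), and (17) gives $\Delta\le e^{-c\Psi}$. ∎

*Proof of Theorem 1(b).* Put $r=\lceil R/3\rceil$. Cut the torus into a grid of $\lceil n/r\rceil^2$ rectangles with sides at most $r$. Regard the contents of each rectangle, padded if necessary, as one pixel with $q'=q^{r^2}$ levels. Then $\log q'\ge K/9$.

Apply the nearest-neighbor code of (17) to these pixels. Two adjacent rectangles have diameter at most $3r-2\le R$, so the resulting code has radius $R$. With $t=\exp[-c_3(\log q')^{2/3}]$, it satisfies

$$\mathcal E\le(1+O(r/n))(L+t),\qquad\varepsilon\le(1+O(r/n))\,t$$

per original pixel. Since $h=L$ when $\beta_s=0$, the claim follows for large $n$. ∎

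### C. An optimal code at the Shannon energy

*Proof of Theorem 3(b).* Take $\ell=\lfloor q^{1/5}\rfloor$ and $R=\lceil CL^{1/4}\rceil$, with $C$ so large that $aK^{2/3}\ge L/5$. In each tile, transmit every pair touching the box with energy $2L/z$, and every frame pixel with energy $4L$.

The receiver first decodes the frame pixel by pixel. The frame has at most $8R\ell$ pixels, and a union bound gives $p(4L)\le1/q$. The whole frame is therefore correct except with probability at most $q^{-1/2}$. The receiver then applies maximum likelihood in the box, and the Proposition applies whenever the frame is correct.

The energy per pixel of a tile is at most $L(1+32R/\ell)$, while $h\ge L(1-C/q)$. We obtain $\mathcal E\le h$ by transmitting nothing in a fraction $O(R/\ell)$ of the tiles. Count all pixels of these tiles, and all leftover pixels, as errors. Since $z\to\infty$ and $n\ge q$, Eq. (11) gives

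$$\varepsilon\le p(2L)+q^{-1/5+o(1)} .$$

By (3), $p(2L)=q^{-(3-2\sqrt2)+o(1)}$, and $3-2\sqrt2<1/5$. Hence $\varepsilon\le(1+o(1))\,p(2L)$. ∎

## V. Conclusions

For many gray levels, we have found the largest improvement that the glassy term can give at the Shannon energy. It lowers the error to $(1+o(1))\,p(2L)$, as though each pixel had been sent alone with twice the energy, and no choice of pairs or couplings does better. A radius of order $(\log q)^{1/4}$ is necessary and sufficient for this. Below that scale the best gap is $\exp[-\Theta((R^2\log q)^{2/3})]$, and no other encoder of the same radius can improve the order of the exponent.

Theorems 2 and 3 are asymptotic in $q$, so they give no numerical predictions for the three and eight level pictures of Ref. [4]. Theorem 1(a) covers those values of $q$ on the Gaussian channel, but at fixed $q$ we have matched it only for uniformly random pictures. The matching bound for correlated pictures at fixed $q$, the constants in the exponents, and practical decoders that reach these bounds remain open.
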